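\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Consensus Dynamics Split Data along Faint Density Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustering algorithm of Minakowski and Peszek moves the data by the density-induced consensus protocol and then applies a lattice version of DBSCAN. We prove that the motion lets it recover clusters that touch, with no density valley between them. The data are drawn from a density $1+\alpha g$ on a flat torus of dimension $d\ge2$, where $\alpha$ is small and $g$ is piecewise Lipschitz and jumps across a closed $C^2$ hypersurface. With a small interaction range and a fine enough lattice, the output is a single cluster until step $n_*-O(1)$, and it separates the pieces of $g$ at some step $n_*+O(1)$. The time $n_*\asymp\log(1/\alpha)$ is explicit. This holds for every density threshold below the mean if the jump is constant on each interface, and for thresholds just below the mean in general. For every $\varepsilon>0$, a sample of size $\alpha^{-2-\varepsilon}$ suffices, and no method can improve the exponent $2$. We also give a stopping rule that does not use $\alpha$. Jumps of any size are covered after the data are diluted with uniform points.
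\end{abstract}

\section{Introduction}

Minakowski and Peszek \cite{MP} proposed to let data points attract one another before a density-based clustering rule is applied. Their experiments indicate that the motion splits clusters which DBSCAN leaves whole, that it sharpens edges, and that few steps are needed. Their theorem concerns groups that are already isolated, so it does not say where a cluster splits or when. We answer both questions for nearly uniform densities on a torus that jump across smooth interfaces. Under the parameter conditions of Theorem \ref{main} we obtain:
\begin{itemize}
\item Recovery of touching clusters, which are not the components of any level set of the density, in every dimension $d\ge2$.
\item The number of steps required, up to an additive constant, and a stopping rule computed from the data.
\item A sample size with the optimal exponent in the height of the jump.
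\item A reduction of large jumps to small ones by pre-processing.
\end{itemize}

We recall the algorithm, which we run on $\T^d=\R^d/\mathbb Z^d$. The data $x_1^0,\dots,x_N^0$ are the initial positions of $N$ agents. They follow the discretized density-induced (DI) protocol
\begin{equation}\label{DI}
x_i^{n+1}=x_i^n+\frac1{K_n}\sum_{j\in\cN_i(n)}(x_j^n-x_i^n),\qquad K_n=\max\Big\{m,\max_i\#\cN_i(n)\Big\}.
\end{equation}
Here $\cN_i(n)$ consists of the agents at distance less than $\delta$ from $x_i^n$ if there are more than $m$ of them, and is empty otherwise.

To read off the clusters at step $n$, the torus is cut into cubic cells of side $\epsilon$, where $1/\epsilon$ is an integer. A cell is a \emph{core cell} if it holds more than $m$ agents. Two agents are in the same \emph{cluster} if their cells are joined by a chain of touching core cells. Each data point receives the label of its agent. We write
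\[
\epsilon=h\delta,\qquad m=\lambda N\epsilon^d,
\]
so that $\lambda$ is the density threshold of the readout.

The mechanism has two stages. A small jump excites a wave parallel to the interface, and the protocol amplifies it. Once the wave is large, an energy inequality forces it to open a nearly empty layer. The main technical difficulty is that the interaction is discontinuous, and yet sampling errors must be shown to grow hardly faster than the wave.

Section \ref{sec:prev} reviews earlier work. Section \ref{sec:main} states the main theorem, and Section \ref{sec:alg} draws its algorithmic consequences. The proof of the theorem is in Section \ref{sec:proofs}, and Section \ref{sec:conc} lists what remains open.

{\bf Notation.} The volume of the unit ball is $\omega_d$, the volume of a set $S$ is $|S|$, and $\|\cdot\|$ is the supremum norm.

\section{Previous research}\label{sec:prev}

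\subsection{Consensus dynamics}

The DI protocol was introduced in second-order form in \cite{MMP}. It is a relative of the Hegselmann--Krause model \cite{HK} and of mean shift, for whose continuum limits see \cite{CGS}. The energy inequality we use is a version of the one of Blondel, Hendrickx and Tsitsiklis \cite{BHT}; see also \cite{CW}.

The closest work concerns the instability of the uniform state. Garnier, Papanicolaou and Yang \cite{GPY} predicted, by linearization on the circle, that the fastest growing mode determines the spacing of clusters and a logarithmic onset time. Ben-Naim and Scheel \cite{BS} studied the patterns that spread from a boundary. Bruno, Pasqualotto and Agazzi \cite{BPA} made mode selection rigorous for a transformer model with a smooth kernel. Our passage from linear to nonlinear growth is in the tradition of \cite{GS,Gre}. In those clustering models, the instability creates structure that is absent from the underlying distribution. Here it reveals an interface that is present.

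\subsection{Density based clustering}

DBSCAN \cite{Ester} and related methods estimate the connected components of superlevel sets of the density \cite{CD,WLR}. Two regions that meet along a density jump are never distinct components of such a set. Jumps can be located by estimators built for that purpose \cite{KT}, and we do not claim to improve their accuracy. The sharpening of edges by backward diffusion is familiar in image processing \cite{PM}. We know of no earlier theorem in which a consensus protocol recovers touching clusters, and of no statistical guarantee for \eqref{DI}.

\section{Emergent segmentation under the DI protocol}\label{sec:main}

\begin{defi}
A \emph{profile} is a function $g:\T^d\to[-1,1]$ of mean zero with the following properties. There is a compact embedded $C^2$ hypersurface $\Gamma$ without boundary, whose complement has components $\Omega_1,\dots,\Omega_M$, $M\ge2$, called \emph{pieces}. Off $\Gamma$, the function $g$ is locally Lipschitz with bounded gradient. At every $z\in\Gamma$ its two traces differ.
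\end{defi}

We write $[g](z)>0$ for the size of the jump and $\nu(z)$ for the unit normal pointing to the larger trace. The data are independent samples from $f=1+\alpha g$. The groups to be recovered are
\[
\A_k=\big\{i:\ x_i^0\in\Omega_k,\ \operatorname{dist}(x_i^0,\Gamma)\ge\delta\log^3(1/\alpha)\big\}.
\]

The time scale is set by the functions
\[
\chi(\xi)=\frac1{\omega_d}\int_{|y|<1}\cos(\xi y_1)\,dy,\qquad \gamma(\xi)=-\xi\chi'(\xi).
\]
By Lemma \ref{symbol}, $\gamma$ has a unique maximizer $\xi_d$ in $(0,\infty)$. Put $q=1+\gamma(\xi_d)$. In the plane $\gamma$ is twice the Bessel function $J_2$, so $\xi_2\approx3.054$ and $q\approx1.973$. Define
\[
\sigma_n=\frac{\alpha q^n}{\sqrt{n+1}},\qquad
n_*=\min\{n:\sigma_n\ge1\}=\frac{\log(1/\alpha)+\frac12\log\log(1/\alpha)}{\log q}+O(1).
\]

\begin{theo}\label{main}
Let $d\ge2$, let $g$ be a profile and let $\beta\in(0,1]$. Fix $\lambda\in(0,1)$ and $0<h<\pi/(2\sqrt d\,\xi_d)$, and assume one of the following:
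\begin{enumerate}
\item[(a)] $[g]$ is constant on each component of $\Gamma$, and $h$ is smaller than a constant $h_0(g,\beta,\lambda)>0$;
\item[(b)] $\lambda$ is larger than a constant $\lambda_0(g,\beta,h)<1$.
\end{enumerate}
Then there are $H$, $C$ and $\alpha_0>0$, depending only on $g,\beta,\lambda,h$, such that the following holds. If $N\ge2$ and
\begin{equation}\label{regime}
0<\alpha\le\alpha_0,\qquad \delta\le\alpha^\beta,\qquad N\delta^d\ge\alpha^{-2-\beta}\log N,
\end{equation}
then with probability at least $1-1/N$:
\begin{enumerate}
\item At every step $n\le n_*-H$ all cells are core cells, so there is a single cluster.
\item At every step $n\le n_*+2\sqrt{n_*}$ each $\A_k$ is contained in a cluster. At most $CN\delta\log^3(1/\alpha)$ agents belong to no $\A_k$.
\item At some step $n\le n_*+H$ the groups $\A_1,\dots,\A_M$ lie in $M$ different clusters.
\end{enumerate}
\end{theo}

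\begin{remark}
Neither $\lambda$ nor $h$ depends on $\alpha$. In case (a) the threshold may be as low as we like, so an arbitrarily faint jump is turned into an almost empty layer. In the plane, case (b) allows the value $h=1/4$ used in \cite{MP}. The variation of $g$ within a piece may exceed the jump, in which case thresholding $f$ need not even locate $\Gamma$.
\end{remark}

\begin{remark}
The constants $h_0,\lambda_0,H,\alpha_0$ are not made explicit. In our regime no agent is frozen up to the step constructed in assertion 3. Until then $m$ acts only through the readout.
\end{remark}

\section{Algorithm}\label{sec:alg}

\subsection{Stopping criterion}

Let $n_1$ be the first step at which some cell is not a core cell. Run \eqref{DI} until step $n_1+\lfloor\sqrt{n_1}\rfloor$. Call a cluster \emph{large} if it has more than $\sqrt\delta N$ agents, and return the clustering of a step with the greatest number of large clusters. The rule uses neither $\alpha$ nor $M$.

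\begin{cor}\label{stop}
Under the assumptions of Theorem \ref{main}, with a possibly smaller $\alpha_0$, the following holds with probability at least $1-1/N$. The rule stops after $(1+o(1))n_*$ steps and returns exactly $M$ large clusters, each containing one of the groups $\A_k$.
\end{cor}

\begin{proof}
Assertions 1 and 3 give $|n_1-n_*|\le H$. So the run includes the step of assertion 3 and stays in the range of assertion 2. Since $\delta\le\alpha^\beta$, we have $\delta\log^3(1/\alpha)=o(\sqrt\delta)$. Each $\A_k$ has at least $cN$ agents, by Lemma \ref{sample} below. Hence a cluster is large exactly when it contains some $\A_k$. There are at most $M$ such clusters, with equality exactly when the groups are separated.
\end{proof}

\subsection{Pre-processing}

Large jumps can be made faint by adding artificial agents.

\begin{cor}
Let $f_0$ be a probability density such that $f_0-1$ is a positive multiple of a profile $g$, and let $\lambda,h$ be as in Theorem \ref{main}. Fix a small enough $\vartheta>0$. Draw each agent from $f_0$ with probability $\vartheta$, and uniformly otherwise. Suppose that $\delta\to0$ and $N\delta^d/\log N\to\infty$. Then, with probability tending to one, the rule above stops after a bounded number of steps and assigns all but $o(N)$ agents to their pieces.
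\end{cor}

\begin{proof}
The agents have density $1+\vartheta(f_0-1)=1+\alpha g$ with $\alpha$ fixed and small. Apply Corollary \ref{stop}.
\end{proof}

\subsection{Complexity}

Taking $\delta\asymp\alpha^\beta$ with $\beta$ small shows that $N=\alpha^{-2-\varepsilon}$ samples suffice, for any $\varepsilon>0$ and small $\alpha$. The exponent $2$ cannot be lowered. Indeed, the $\chi^2$-divergence of the sample from a uniform sample is at most $(1+\alpha^2)^N-1$. So if $N\alpha^2\to0$, no method can distinguish $g$ from its translates.

For fixed $\alpha$ one may instead take $N\delta^d\asymp\log N$. The number of steps is then bounded and every ball of radius $O(\delta)$ holds $O(\log N)$ agents throughout. With the cell lists of \cite{MP}, the whole run costs $O(N\log N)$ operations.

\section{Mathematical proofs}\label{sec:proofs}

Constants $C,c$ depend only on $d,g,\beta$, unless a subscript shows more. Unless stated otherwise, $o(1)$ refers to $\alpha\to0$, uniformly under \eqref{regime}.

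From now on $\delta$ is the unit of length. Write $a_i=x_i^0$, and let $\mu$ give mass $1/(N\delta^d)$ to each agent. A core cell is then a cell of mass greater than $\lambda h^d$. The \emph{degree} of an agent is $\omega_d^{-1}$ times the mass of the agents within distance $1$ of it. An agent is \emph{active} if its degree exceeds $\lambda h^d/\omega_d$, and then
\[
x_i^{n+1}=x_i^n+\tau_n\int\Psi(x_j^n-x_i^n)\,d\mu(j),\qquad \Psi(y)=\frac{y}{\omega_d}\one_{\{|y|<1\}},\qquad \tau_n=\frac{\omega_dN\delta^d}{K_n}.
\]
If some agent is active, $1/\tau_n$ is the largest degree. Every agent moves by less than $1$ per step. Lemma \ref{symbol} gives $\sqrt d\,h<1$, so $\lambda h^d/\omega_d\le1/4$. We shall often use
\begin{equation}\label{geom}
\sigma_l\le\sqrt{n-l+1}\;q^{l-n}\sigma_n\quad(l\le n),\qquad 1\le\sigma_{n_*}\le q.
\end{equation}

\subsection{The growth rate}

For configurations depending on one coordinate, the relevant kernels are
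\[
\phi(s)=\frac{\omega_{d-1}}{\omega_d}(1-s^2)_+^{(d-1)/2},\qquad \psi(s)=-s\phi(s),\qquad W(s)=\int_{|s|}^\infty r\phi(r)\,dr,\qquad \ell=-\psi'.
\]
Then $W'=\psi$, $\hat\phi=\chi$, $\hat\ell=\gamma$ and $\hat W=\gamma/\xi^2$. Since $d\ge2$, the function $\psi$ is absolutely continuous and $\frac12$-H\"older. Put $Aw=w+\ell*w$.

\begin{lem}\label{symbol}
The function $|\gamma|$ tends to $0$ at infinity and attains its maximum over $(0,\infty)$ at a single point $\xi_d>\sqrt{2d}$, where $\gamma>0>\gamma''$. Moreover $\|A^nw\|\le Cq^{5n/4}\|w\|$.
\end{lem}

\begin{proof}
The decay follows from $\ell\in L^1$. Bessel's equation $\chi''+\frac{d+1}\xi\chi'+\chi=0$ gives
\[
\gamma''+\tfrac{d-1}{\xi}\gamma'+k\gamma=0,\qquad k(\xi)=1-2d/\xi^2 .
\]
Near $0$ we have $\gamma\sim\xi^2/(d+2)$. Thus $\xi^{d-1}\gamma'$ increases on $(0,\sqrt{2d}]$, and $\gamma,\gamma'>0$ there. Beyond $\sqrt{2d}$, the function $k$ is positive and increasing, so $\gamma^2+(\gamma')^2/k$ is strictly decreasing. Hence the first critical point is the unique maximizer of $|\gamma|$, and there $\gamma''=-k\gamma<0$. By Gelfand's formula in $L^1(\R)$ with a unit adjoined, the spectral radius of $A$ is $\sup|1+\gamma|=q$.
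\end{proof}

\subsection{A flat interface}

On $(-1,1)$ we have $|\psi'|\le C(1-|s|)^{-1/2}$ and $|\psi''|\le C(1-|s|)^{-3/2}$. Therefore, for Lipschitz $\Theta:\R\to\R$,
\begin{equation}\label{mod}
\int|\psi'\circ\Theta-\psi'|\le C\sqrt\varrho\qquad\text{if }\tfrac12\le\Theta'\le\tfrac32\text{ and }\|\Theta-\mathrm{id}\|\le\varrho.
\end{equation}
Indeed, within $2\varrho$ of $\pm1$ we integrate the two terms separately, and elsewhere we use the mean value theorem. Define
\[
\F(w)(s)=\int\psi\big(s-r+w(s)-w(r)\big)\,dr .
\]
Let $w,w^\circ$ be $\frac12$-Lipschitz and bounded by $\varrho$. Differentiating along the segment between them and using \eqref{mod} and $\int\psi'=0$, we get
\begin{equation}\label{lin}
\|\F(w)-\F(w^\circ)-\ell*(w-w^\circ)\|\le C\sqrt\varrho\,\|w-w^\circ\| .
\end{equation}

Fix $z\in\Gamma$ and put $s=\nu(z)\cdot(a-z)$. Let $\rho_0$ equal the smaller trace of $f$ at $z$ for $s<0$, and the larger one for $s>0$. Given steps $\bar\tau_n$, the continuum version of the protocol with all agents active sends $a$ to $Y_n(a)=a+w_n(s)\nu(z)$, where $w_0=0$ and
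\begin{equation}\label{planar}
w_{n+1}(s)=w_n(s)+\bar\tau_n\int\psi\big(s-r+w_n(s)-w_n(r)\big)\rho_0(r)\,dr .
\end{equation}
Let $\rho_n$ be the image of $\rho_0$ under $Y_n$.

\begin{lem}\label{flat}
There are $T_0$ and $c_d,\kappa_d>0$ such that the following holds. If $1\le n\le n_*-T_0$ and $|\bar\tau_l-1|\le\sigma_l^{1/2}$ for all $l<n$, then $\|w_n\|\le C\sigma_n$, $\|w_n'\|\le C\sigma_n^{1/3}\le\frac12$, and
\[
w_n(s)=c_d[g](z)\,\sigma_n\big(e^{-s^2/(2\kappa_dn)}\cos\xi_ds+\varepsilon_n(s)\big)+O(\sigma_n^{3/2}).
\]
Here $\varepsilon_n$ depends only on $d$ and $n$, and $\|\varepsilon_n\|\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
We have $\psi*\rho_0=\alpha[g](z)W$. The linear recursion $w_{n+1}=Aw_n+\alpha[g](z)W$, started from $0$, has the solution
\[
w_n^{\rm lin}(s)=\frac{\alpha[g](z)}{2\pi}\int\frac{(1+\gamma(\xi))^n-1}{\xi^2}\,e^{i\xi s}\,d\xi .
\]
Outside small neighborhoods of $\pm\xi_d$, the integrand is at most $nq_1^n|\gamma|/\xi^2$ in modulus, with $q_1<q$. Laplace's method at $\pm\xi_d$ gives the stated main term, uniformly in $s$, with $\kappa_d=-\gamma''(\xi_d)/q$ and $c_d=2\xi_d^{-2}(2\pi\kappa_d)^{-1/2}$. In particular $\|w_n^{\rm lin}\|\le C_1\sigma_n$.

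Assume inductively that $\|w_l\|\le2C_1\sigma_l$ and $\|w_l'\|\le\frac12$ for $l<n$. By \eqref{lin}, the H\"older continuity of $\psi$ and $\alpha\le C\sigma_l$,
\[
w_{l+1}=Aw_l+\alpha[g](z)W+O(\sigma_l^{3/2}).
\]
Lemma \ref{symbol} and \eqref{geom} give $\|w_n-w_n^{\rm lin}\|\le C\sum_{l<n}q^{5(n-l)/4}\sigma_l^{3/2}\le C\sigma_n^{3/2}$.

Next, the velocity $v_l=\psi*\rho_l$ satisfies $\|v_l\|\le C\sigma_l$. As $\rho_l\le4$, \eqref{mod} shows that $v_l'$ is $\frac12$-H\"older with constant $C$. Interpolation gives $\|v_l'\|\le C\sigma_l^{1/3}$. Since $1+w_n'(s)=\prod_{l<n}\big(1+\bar\tau_lv_l'(s+w_l(s))\big)$, we obtain $\|w_n'\|\le C\sigma_n^{1/3}$. For large $T_0$, \eqref{geom} makes $\sigma_n$ small enough to close the induction.
\end{proof}

\subsection{Periodic waves}

Fix $T\ge T_0$; its value is chosen in Proposition \ref{early}. Let $\tilde\tau_t\in[0,1]$, $t\in\mathbb Z$, satisfy $|\tilde\tau_t-1|\le Cq^{t/2}$ for $t\le-T$. A \emph{wave} of amplitude $b\in[0,C]$ is a sequence of functions with $\tilde w_{t+1}=\tilde w_t+\tilde\tau_t\F(\tilde w_t)$ such that, for $t\le-T$, the function $\tilde w_t$ is $\frac12$-Lipschitz and
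\begin{equation}\label{wave}
|\tilde w_t(s)-bq^t\cos\xi_ds|\le Cq^{3t/2}.
\end{equation}
Put $X_t=\mathrm{id}+\tilde w_t$, and let $\pi_t$ be the image of Lebesgue measure under $X_t$. Put $p=2\pi/\xi_d$ and $b_0=c_d\min_\Gamma[g]$.

\begin{lem}\label{waves}
Let $H'\ge1$.
\begin{enumerate}
\item Given the steps, there is at most one wave of each amplitude, and it is $p$-periodic.
\item For $t\le H'$ we have $0<c_{H'}\le\phi*\pi_t\le C$ on the support of $\pi_t$.
\item Suppose that $b\ge b_0$ and that, for all $t\le H'$, we have $\tilde\tau_t\ge c$ and $\tilde\tau_t\,\phi*\pi_t\le1$ on the support of $\pi_t$. Then there are intervals $\mathcal I_t\subset[-p,p]$ of a common length $L_0>0$ with
\[
\sum_{t=0}^{H'-1}\pi_t(\mathcal I_t)^2\le C.
\]
Neither $L_0$ nor $C$ depends on $H'$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Delta_t$ be the difference of two waves of the same amplitude. By \eqref{lin}, $\Delta_{t+1}=A\Delta_t+O(q^{t/2}\|\Delta_t\|)$ for $t\le-T$. For $t_0\le-T$, the number $S=\sup_{t\le t_0}q^{-3t/2}\|\Delta_t\|$ is finite. Summing the recursion from $-\infty$ with Lemma \ref{symbol} gives $S\le Cq^{t_0/2}S$. So $S=0$ for very negative $t_0$, and the waves coincide. Comparing a wave with its translate by $p$ completes the proof of assertion 1.

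Thus $\pi_t$ has mass $p$ per period. Consequently $\phi*\pi_t\le C$, and $v_t=\psi*\pi_t$ is bounded and $\frac12$-H\"older, uniformly in $t$. Since $X_{t+1}=X_t+\tilde\tau_tv_t\circ X_t$, the maps $X_t$ with $t\le H'$ have a modulus of continuity depending only on $H'$ and $T$. This bounds $\int\phi(X_t(s)-X_t(r))\,dr$ from below and proves assertion 2.

For assertion 3, let $U_t=W*\pi_t$, so that $U_t'=v_t$, and set
\[
E_t=\frac12\int_0^p\big(U_t(X_t(s))-U_t(s)\big)\,ds=\frac12\iint W(s-r)\,d\pi_t(r)\,d\pi_t(s)-\frac p2\int W .
\]
In integrals against $\pi_t$, the variable $s$ runs over one period and $r$ over $\R$. Since $U_t$ is periodic, $E_t\le C\|v_t\|\le C$. The function $W(s)$ is convex in $s^2$, so $W(s')\ge W(s)-\frac12\phi(s)(s'^2-s^2)$. Symmetrizing in $s$ and $r$, we obtain
\begin{equation}\label{energy}
E_{t+1}-E_t\ge\tilde\tau_t\int(1-\tilde\tau_t\,\phi*\pi_t)\,v_t^2\,d\pi_t+\frac{\tilde\tau_t^2}4\iint\phi(s-r)\big(v_t(s)+v_t(r)\big)^2d\pi_t\,d\pi_t .
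\end{equation}
Both terms are nonnegative.

For $t<-T$, \eqref{wave} gives $v_t(s)=(q-1)bq^t\cos\xi_ds+O(q^{3t/2})$. Hence $E_t=\frac p4(q-1)b^2q^{2t}+O(q^{5t/2})$, which is at least $c$ at a suitable fixed negative time. By monotonicity $E_t\ge c$, and so $\|v_t\|\ge c$, for $0\le t\le H'$. By H\"older continuity, $v_t$ has constant sign and modulus at least $c$ on an interval $\mathcal I_t$ of a fixed length $L_0\le\frac12\min(1,p)$. Now \eqref{energy} gives $E_{t+1}-E_t\ge c\,\pi_t(\mathcal I_t)^2$, and we sum over $t$.
\end{proof}

\subsection{The sample}

Put $L=\log(1/\alpha)$, $R=L^3$ and $\eta=\alpha^{1+\beta/3}$. We use two kinds of \emph{charts}.
\begin{itemize}
\item An \emph{interface chart} is a ball of radius $R$ about a point $z$ of a fixed $1$-net of $\Gamma$, with $\rho_0$ and $Y_n$ as in \eqref{planar}.
\item A \emph{bulk chart} is a ball of radius $R/4$ about a point $z$ of a fixed $1$-net of $\{\operatorname{dist}(\cdot,\Gamma)\ge R/4\}$, with $\rho_0=f(z)$, $w_n=0$ and $Y_n=\mathrm{id}$.
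\end{itemize}
There are at most $CN$ charts. They still cover the torus when their radii are divided by $3$.

\begin{lem}\label{sample}
For small $\alpha$, with probability at least $1-1/N$, the inequality
\begin{equation}\label{disc}
\Big|\mu\{i:a_i\in S\}-\int_S\rho_0\Big|\le\eta|S|^{1/2}+\eta^2
\end{equation}
holds for all sets $S=\{a\in B:(Y_l(a),Y_n(a))\in Z\}$. Here $B$ is any chart, $l,n\le n_*$, and the steps $\bar\tau$ are any elements of $\alpha^2\mathbb Z\cap[0,2]$. The set $Z$ is any union of at most $L$ sets, each given by at most $L$ polynomial inequalities of degree at most $L$.
\end{lem}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \cite[Section 5.1]{BBL}. For a class of dimension $V$, with probability at least $1-t$, the empirical measure satisfies $|\mathbb P_N(S)-\mathbb P(S)|\le\sqrt{\varepsilon\,\mathbb P(S)}+\varepsilon$ for all $S$ in the class, where $\varepsilon=C(V\log N+\log(1/t))/N$.

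For fixed $B$, $l$, $n$ and steps, our class has $V\le L^C$, by the standard bound on sign patterns of polynomials. There are at most $Ne^{CL^2}$ such choices. By \eqref{regime} and a union bound, \eqref{disc} holds with $f$ in place of $\rho_0$ and $\alpha^{1+\beta/2}L^C$ in place of $\eta$.

In a chart, $|f-\rho_0|\le C\alpha\delta R$ outside a slab of width $C\delta R^2$, and $|f-\rho_0|\le2\alpha$ everywhere. Hence
\[
\int_S|f-\rho_0|\le\min\big(2\alpha|S|,\,C\alpha\delta R^{d+1}\big)\le\alpha^{1+\beta/2}L^C|S|^{1/2}.\qedhere
\]
\end{proof}

The rest of the proof is deterministic and takes place on this event. We apply \eqref{disc} to piecewise polynomial functions through their level sets, and to fixed continuous functions through polynomial approximation.

\subsection{Growth of the sampling error}

Let $\bar\tau_n$ be the nearest point of $\alpha^2\mathbb Z\cap[0,2]$ to the true step $\tau_n$. Fix a chart and put $y_i^n=Y_n(a_i)$. Let $I_n$ be the set of agents that start in the chart at distance at least $20n^2$ from its boundary. For $n\le2n_*$ it contains all agents starting in the concentric ball of half the radius. All agents within distance $10$ of a member of $I_{n+1}$ at step $n$ belong to $I_n$. Set $e_i^n=x_i^n-y_i^n$ for $i\in I_n$, and $e_i^n=0$ otherwise.

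A direct estimate lets $e^n$ grow by a constant factor per step, which is too much. The next lemma brings that factor close to $q$. Put $Q=q^{1+\beta/6}$.

\begin{lem}\label{stab}
There are $c_0,C_0>0$ such that the following holds for small $\alpha$, with $\zeta_l=C_0\eta Q^l$. Let $n\le n_*$, and suppose that $\|w_l\|$, $\|w_l'\|$, $|\tau_l-1|$ and $\zeta_l$ are at most $c_0$ for all $l<n$. Then $\|e^n\|\le\zeta_n$.
\end{lem}

\begin{proof}
For a small $\theta_0\in(0,1)$, define
\[
\|e\|_*^2=\sup_x\int\exp(-\theta_0|a_i-x|)\,|e_i|^2\,d\mu(i).
\]
We prove by induction that $\|e^l\|\le\zeta_l$ and $\|e^l\|_*\le\kappa\zeta_l$, with a small $\kappa$ fixed in Step 2. The constants $c_0$ and $1/C_0$ are chosen last, and are small compared with all the other constants. Since $e^0=0$, we may assume both bounds and the hypotheses for $l\le n$, and consider $n+1$. We drop the index $n$ from $x,y,e,\zeta$. The agents of $I_{n+1}$ have degree $1+O(c_0)$, so they are active.

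\emph{Step 1: shells.} Let
\[
\Sigma_l(x)=\big\{j:\big||y_j^l-x|-1\big|\le2\zeta_l\big\},\qquad P_le(x)=\frac1{\zeta_l}\int_{\Sigma_l(x)}|e_j|\,d\mu(j).
\]
Given a small $\varrho>0$, call a pair $x,x'$ \emph{regular} if $\varrho\le|x-x'|\le2-\varrho$. We use three facts.
\begin{enumerate}
\item[(i)] $\mu(\Sigma_l(x))\le C\zeta_l$, and the part of $\Sigma_l(x)$ in a ball of radius $C\sqrt\varrho$ has mass at most $C\sqrt\varrho\,\zeta_l$.
\item[(ii)] If $x,x'$ is regular, then $\mu(\Sigma_n(x)\cap\Sigma_l(x'))\le C_\varrho\zeta_n\zeta_l$.
\item[(iii)] If $x,x'$ is not regular and both points lie within $1+\varrho$ of $y$, then $x'$ is within $C\sqrt\varrho$ of $x$ or of $2y-x$.
\end{enumerate}
Fact (iii) follows from the parallelogram law. Facts (i) and (ii) hold for volumes, because $d\ge2$, the maps $Y_l$ are $C^1$-close to the identity, and the unit spheres about a regular pair meet transversally. They pass to $\mu$ by \eqref{disc}, since $\zeta_l\ge\eta$.

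Now write out the composition of $P_n$ and $P_l$ as a double integral over $i\in\Sigma_n(x)$ and $j\in\Sigma_l(y_i^l)$. If $x,y_j^l$ is regular, integrate first in $i$ and use (ii). Otherwise integrate first in $j$ and use (iii) and (i). This gives
\begin{equation}\label{two}
P_n\big[i\mapsto P_le^l(y_i^l)\big](x)\le C\sqrt\varrho\,\|e^l\|+C_\varrho\|e^l\|_* .
\end{equation}

\emph{Step 2: the supremum norm.} Let $V(x)=\int\Psi(y-x)\rho_n(y)\,dy$. It is $Cc_0$-Lipschitz, and $y_i^{n+1}=y_i+\bar\tau_nV(y_i)$. By \eqref{disc}, $\int\Psi(y_j-x)\,d\mu(j)=V(x)+O(\eta)$. So for $i\in I_{n+1}$,
\[
e_i^{n+1}-e_i=\tau_n\int\big[\Psi(x_j-x_i)-\Psi(y_j-x_i)\big]d\mu(j)+O(\eta+c_0\zeta).
\]
The integrand is $O(|e_j|)$ unless $\big||y_j-x_i|-1\big|\le|e_j|$. Split these exceptional $j$ according to whether $|e_j|\le\theta\zeta$. For every $\theta\in[\max(c_0,1/C_0),1]$ we get
\begin{equation}\label{inc}
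|e_i^{n+1}-e_i|\le C\big(\theta\zeta+\theta^{-1}P_ne(y_i)+\kappa\zeta\big).
\end{equation}
The same inequality holds at earlier steps. Use it there with $\theta=\theta_2$, apply $P_n$ and \eqref{two}, and sum the geometric series:
\[
P_ne(y_i)\le C\big(\theta_2+\theta_2^{-1}(\sqrt\varrho+C_\varrho\kappa)+\kappa\big)\zeta .
\]
Given $\theta_1>0$, choose $\theta_2$, then $\varrho$, then $\kappa\le\theta_1$ so that this is at most $\theta_1^2\zeta$. Then \eqref{inc} with $\theta=\theta_1$ gives $\|e^{n+1}\|\le(1+C\theta_1)\zeta$, which is at most $Q\zeta$ for small $\theta_1$.

\emph{Step 3: averaging.} Fix $|u|\le2$ and $\theta\in(0,1)$. Let $\Phi$ be one of the kernels
\[
\Phi^1_u(y)=\frac{\Psi(y+\zeta u)-\Psi(y)}\zeta,\qquad \Phi^2_u(y)=\frac1\zeta\one_{\{||y+\zeta u|-1|\le2\theta\zeta\}} .
\]
Let $\Phi_0$ be its weak limit as $\zeta\to0$, namely the measure $(u\cdot\nabla)\Psi$, or $4\theta$ times the surface measure of the unit sphere. Let $\varphi_r$ be a smooth radial probability density supported in the ball of radius $r$, and put $G=\Phi-\Phi_0*\varphi_r$.

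We claim that, given $\varepsilon>0$, if $r$ is small and then $c_0$, $1/C_0$ and $\alpha$ are small,
\begin{equation}\label{mix}
\int_{\{i\in I_{n+1}:\,y_i\in B\}}\Big|\int_EG(y_j-y_i)\,d\mu(j)\Big|^2d\mu(i)\le\varepsilon^2
\end{equation}
for every set $E$ of agents and every unit ball $B$. The argument is the codegree method for quasi-random graphs \cite{CGW}.

We may assume that $E$ lies within distance $2$ of $B$. Extending the outer integral to all $i$, we bound the left side by
\[
\int_E\int_E\big|\Xi(y_j,y_{j'})\big|\,d\mu(j)\,d\mu(j'),\qquad \Xi(x,x')=\int G(x-y_i)\cdot G(x'-y_i)\,d\mu(i).
\]
Take a new small $\varrho$, and $r\ll\varrho$. The pairs that are not regular contribute $O(\sqrt\varrho)$. To see this, integrate first in $j'$ and use (iii), together with the fact that $|G(y_{j'}-y_i)|\,d\mu(j')$ has total mass $O(1)$ and mass $O(\sqrt\varrho)$ on balls of radius $C\sqrt\varrho$.

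Consider a regular pair. The product of the two copies of $\Phi$ is $O(\zeta^{-2})$ on a set of volume $C_\varrho\zeta^2$, is $O(\zeta^{-1})$ on a set of volume $C\zeta$, and is bounded elsewhere. So by \eqref{disc} and $\rho_n=1+O(c_0)$,
\[
\Xi(x,x')=\int G(x-y)\cdot G(x'-y)\,dy+O_{\varrho,r}(c_0+1/C_0)+o(1).
\]
Both $\Phi$ and $\Phi_0*\varphi_r$ are averages of copies of $\Phi_0$, translated by at most $r$ and dilated by a factor within $r$ of $1$. The correlation of two such copies is a sum of integrals over transversal intersections of balls and spheres. It is therefore continuous in the offset and in the dilations. The four terms of the last integral thus have the same limit as $r\to0$, uniformly over regular pairs, and they cancel. This proves \eqref{mix}.

\emph{Step 4: the weighted norm.} Choose $u_j$ in a finite $\theta$-net $\mathcal U$ of the unit ball so that $|e_j-\zeta u_j|\le\theta\zeta$. Then
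\[
\big|\Psi(x_j-x_i)-\Psi(y_j-y_i)-\zeta\Phi^1_{u_j-u_i}(y_j-y_i)\big|\le C\theta\zeta\one_{\{|y_j-y_i|\le2\}}+C\zeta\Phi^2_{u_j-u_i}(y_j-y_i).
\]
Apply \eqref{mix} to both kernels, for each value of $u_i$ and each set $E=\{j:u_j=u'\}$. The mollified version of $\Phi^2$ has integral $O(\theta)$. With $\Psi_r=\Psi*\varphi_r$, the kernel $D\Psi_r$ has integral zero, and its $L^1$ norm is bounded independently of $r$. Also $|y_i-a_i|\le c_0$. It follows that, on $I_{n+1}$,
\[
e_i^{n+1}=e_i+\int D\Psi_r(a_j-a_i)\,e_j\,d\mu(j)+\mathrm{rem}_i,
\]
where
\[
\|\mathrm{rem}\|_*\le C_{\theta_0}\big(\theta+(\#\mathcal U)^2\varepsilon+C_rc_0+1/C_0+o(1)\big)\zeta .
\]

On $L^2(\R^d;\R^d)$, the operator $e\mapsto e+D\Psi_r*e$ has symbol $I+\hat\varphi_r(\xi)\gamma(|\xi|)\,\xi\otimes\xi/|\xi|^2$. Its norm is at most $q$, by Lemma \ref{symbol}. With the weight $\exp(-\theta_0|\cdot-x|)$, the norm is at most $q+C\theta_0$, uniformly in $r$ and $x$.

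To pass to $\mu$, cut space into cubes of volume $\alpha$. By \eqref{disc}, each cube in the chart has mass $(1+o(1))\alpha$. Sharing each cube equally among its agents turns $e$ into a function on $\R^d$. This changes the weighted norms and the convolution by $o(\zeta)$. Hence
\[
\|e^{n+1}\|_*\le(q+C\theta_0)\kappa\zeta+\|\mathrm{rem}\|_*+o(\zeta).
\]
We take $\theta_0$ with $q+C\theta_0<Q$, and then $\theta,\varepsilon,r$ and finally $c_0,1/C_0$ small. The right side is then at most $Q\kappa\zeta$.
\end{proof}

\begin{prop}\label{early}
There is $T\ge T_0$ such that the following holds for small $\alpha$.
\begin{enumerate}
\item For $n\le n_*-T$ we have $|\bar\tau_n-1|\le\sigma_n^{1/2}$, and $\|e^n\|\le\alpha^{\beta/7}\sigma_n$ in every chart. Moreover $|x_i^n-a_i|\le C\sigma_n$ for every agent.
\item For $n\le n_*+2\sqrt{n_*}$ we have $\tau_n\le1+o(1)$, and $\|e^n\|=o(1)$ in every bulk chart.
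\end{enumerate}
\end{prop}

\begin{proof}
For $n\le n_*$ we have $\zeta_n/\sigma_n=C_0\alpha^{\beta/3}q^{\beta n/6}\sqrt{n+1}\le\alpha^{\beta/7}$. Suppose that assertion 1 holds before step $n$. If $T$ is large, Lemmas \ref{flat} and \ref{stab} apply and give the bounds on $e^n$ and on the displacements. By \eqref{disc}, all degrees at step $n$ are then $1+O(\sigma_n)$. This gives the bound on $\bar\tau_n$.

In a bulk chart, as long as $\|e^n\|=o(1)$, \eqref{disc} shows that the agents of $I_{n+1}$ have degree $1+o(1)$. Then $\tau_n\le1+o(1)$ and $\|e^{n+1}\|\le C(\|e^n\|+\eta)$. Since $C^{T+2\sqrt{n_*}}\alpha^{\beta/7}\to0$, assertion 2 follows.
\end{proof}

\subsection{Local limits}

Consider any sequence of parameters satisfying \eqref{regime} with $\alpha\to0$, and of samples satisfying \eqref{disc}. Pass to a subsequence along which $\sigma_{n_*}\to\sigma\in[1,q]$ and $\tau_{n_*+t}\to\tilde\tau_t\in[0,1]$ for all $t\in\mathbb Z$. Then $\sigma_{n_*+t}\to\sigma q^t$. Below, $o(1)$ refers to such a sequence.

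\begin{prop}\label{limit}
Let $H'=-T$, or else let $H'\ge1$ and $h^d<\omega_dc_{H'}$. For every sequence of points $z$ there are a further subsequence, a wave $(\tilde w_t)$, a unit vector $\nu$ and a phase $s_0$ such that
\begin{equation}\label{conv}
x_i^{n_*+t}=a_i+\tilde w_t\big(s_0+\nu\cdot(a_i-z)\big)\nu+o(1)
\end{equation}
for each $t\le H'$, uniformly for bounded $|a_i-z|$. The distribution of the agents around $z$ converges vaguely to the product of $\pi_t$, shifted by the phase, and Lebesgue measure on $\nu^\perp$.

If the points $z$ lie on $\Gamma$, then $s_0=0$, $\nu=\lim\nu(z)$, and the amplitude is $c_d\sigma\lim[g](z)$. In all cases, for $t\le H'$, we have $\tilde\tau_t\,\phi*\pi_t\le1$ on the support of $\pi_t$, and $\tilde\tau_t\ge c$ with $c$ independent of $H'$.
\end{prop}

\begin{proof}
Choose a chart whose inner third contains $z$. If $z\in\Gamma$, choose one with center within distance $1$, so that the coordinate $s$ of $z$ tends to $0$. By Lemma \ref{flat} and the Arzel\`a--Ascoli theorem, the functions $w_{n_*+t}$ with $t\le-T$, recentered at $z$, converge locally uniformly along a subsequence. The Gaussian factor tends to a constant in $[0,1]$ that does not depend on $t$, and to $1$ if $z\in\Gamma$. Since $\rho_0\to1$, the recursion \eqref{planar} shows that the limit is a translate of a wave. In a bulk chart it is the zero wave. Proposition \ref{early} now gives \eqref{conv} for $t\le-T$.

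Suppose that \eqref{conv} holds at some $t$. All displacements are bounded, and the initial distribution tends to Lebesgue measure. So the distribution at step $n_*+t$ has the stated limit. As $d\ge2$, this limit gives no mass to any sphere. Therefore degrees and forces converge, locally uniformly, to $\phi*\pi_t$ and $(\psi*\pi_t)\nu$. If $t<H'$, the agents concerned are eventually active, by Proposition \ref{early} or Lemma \ref{waves}(2). Thus \eqref{conv} holds at $t+1$.

No degree exceeds $1/\tau_n$, which gives $\tilde\tau_t\,\phi*\pi_t\le1$. Finally, apply what we have proved to the starting point of an agent of largest degree at step $n_*+t$. The upper bound in Lemma \ref{waves}(2) gives $\tilde\tau_t\ge c$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Assertions 1 and 2.} Suppose that the agents starting in a cell have moved by at most $\varrho<h/2$. By \eqref{disc}, the cell has mass at least $(h-2\varrho)^d-o(1)$. Since $\lambda<1$, it is a core cell if $\varrho$ is small. Assertion 1 follows from Proposition \ref{early}(1) and \eqref{geom}, with $H$ large.

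Let $\Omega_k'=\{x\in\Omega_k:\operatorname{dist}(x,\Gamma)\ge R/2\}$. This set is connected, because $\delta R\to0$ and $\Gamma$ has a tubular neighborhood. By Proposition \ref{early}(2), up to step $n_*+2\sqrt{n_*}$ all cells meeting $\Omega_k'$ are core cells, and the agents of $\A_k$ stay in $\Omega_k'$. So $\A_k$ lies in one cluster. The remaining agents are counted by applying \eqref{disc} to the cells within distance $R$ of $\Gamma$.

\emph{Assertion 3.} Let $\Gamma_1,\dots,\Gamma_{M'}$ be the components of $\Gamma$. Given bounded numbers $s_k$, let
\[
\Gamma'=\bigcup_k\{z+s_k\nu(z):z\in\Gamma_k\}.
\]
This is the image of $\Gamma$ under a homeomorphism that moves only points at bounded distance from $\Gamma$. So every path between two different sets $\Omega_k'$ meets $\Gamma'$. It is enough to find a step, and numbers $s_k$, for which no core cell meets $\Gamma'$.

Suppose that assertion 3 fails along a sequence with $\alpha\to0$, for the constants chosen below. Pass to a subsequence as before Proposition \ref{limit}.

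\emph{Case (a).} Choose $H'\ge1$ such that
\[
\sqrt{M'C/H'}<\tfrac12\lambda L_0(2\sqrt d)^{-d},
\]
with $C$ and $L_0$ from Lemma \ref{waves}(3), and take $H\ge H'$. Then choose $h_0$ with $h_0^d<\omega_dc_{H'}$ and $8\sqrt d\,h_0<L_0$.

All sequences of points of $\Gamma_k$ lead to the same amplitude, which is at least $b_0$. By Lemma \ref{waves}(1) they lead to the same wave, with measures $\pi_t^k$. Summing Lemma \ref{waves}(3) over $k$, we find a single $t\in[0,H')$ at which every $\pi_t^k$ gives mass less than $\frac12\lambda L_0(2\sqrt d)^{-d}$ to some interval of length $L_0$. That interval contains at least $L_0/(4\sqrt d\,h)$ disjoint closed intervals of length $2\sqrt d\,h$. Let $s_k$ be the midpoint of the lightest one, whose mass is less than $\lambda(2\sqrt d)^{1-d}h$.

A cell containing $z+s_k\nu(z)$, with $z\in\Gamma_k$, lies in the closed ball of radius $\sqrt d\,h$ about that point. By Proposition \ref{limit}, along any sequence of such points the limit superior of the mass of this ball is less than
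\[
\lambda(2\sqrt d)^{1-d}h\cdot(2\sqrt d\,h)^{d-1}=\lambda h^d .
\]
So eventually no core cell meets $\Gamma'$ at step $n_*+t$, a contradiction.

\emph{Case (b).} Take $H'=-T$ and all $s_k=-p/4$. On the interval $|s+p/4|\le\sqrt d\,h$ we have $-\sin\xi_ds\ge c_h$, where $c_h=\cos(\xi_d\sqrt d\,h)>0$. Let $t\le-T$. For a wave of amplitude $b\ge b_0$, \eqref{wave} gives
\[
X_t^{-1}(s)=s-bq^t\cos\xi_ds+O(q^{3t/2}).
\]
Hence a subinterval of length $l$ has $\pi_t$-mass at most $l(1-b_0\xi_dc_hq^t)+Cq^{3t/2}$.

Consider any sequence of cells meeting $\Gamma'$, and slice them into segments parallel to $\nu$. By Proposition \ref{limit}, every limit point of their masses at step $n_*+t$ is at most
\[
h^d(1-b_0\xi_dc_hq^t)+Cq^{3t/2}.
\]
Fix $t$, depending only on $g,\beta,h$, so negative that this is at most $\lambda_0h^d$, where $\lambda_0=1-\frac12b_0\xi_dc_hq^t$. If $\lambda>\lambda_0$, then eventually no core cell meets $\Gamma'$ at step $n_*+t$. This is again a contradiction, and the theorem is proved. \qed

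\section{Conclusions and Outlook}\label{sec:conc}

On nearly uniform data with smooth interfaces, the motion of the agents provably changes what the density-based readout finds. It cuts the data along density jumps, at a time known up to an additive constant, and it needs a sample whose size has the optimal exponent.

Several cases are not covered. We treat large jumps only after dilution, and jumps of varying size only for thresholds near the mean. We do not treat interfaces that meet, or domains with boundary. Our results also stop shortly after the cut opens, and they do not describe the limit $n\to\infty$. We expect amplified sampling noise to fragment the pieces later, which would make early stopping an essential part of the method.

\end{document}
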